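# On the approximate convexity of probabilistic constraints at high reliability levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic constraint $P(Tx\ge\xi)\ge 1-\varepsilon$, $0<\varepsilon<1/2$, is considered for $\xi=D\eta$. Here $D$ has $r$ rows with entries in $[0,1]$, and the components of $\eta$ are independent 0,1-valued, binomial or Poisson variables. Let $\gamma>1$ be fixed. It is shown that every solution of the convexified constraint has violation probability at most $\gamma\varepsilon$, once each row of $Tx$ is increased by an amount of order
$$\sqrt{1+\ln r/\ln(1/\varepsilon)}.$$
This amount does not depend on the number of components of $\eta$. An example shows that the order cannot be improved, if $r$ is large relative to $\gamma$ and $\gamma\varepsilon\le 3/4$. In this range a bounded shift suffices for the whole class exactly when $\varepsilon$ is polynomially small in $r$.

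## 1 Introduction

Optimization under probabilistic constraints goes back to Charnes, Cooper, Symonds (1958) and Miller, Wagner (1965). We consider the problem

$$\begin{aligned}&\min f(x)\\&\text{subject to}\\&x\in Q,\quad P(Tx\ge\xi)\ge 1-\varepsilon,\end{aligned}\tag{1}$$

where $Q$ is a convex polyhedron, $f$ is the maximum of finitely many linear functions and $\xi$ is a random vector in $R^r$. The probabilistic constraint says that $Tx$ belongs to
$$Z(\varepsilon)=\{z\mid P(\xi\le z)\ge1-\varepsilon\}.$$

If $\xi$ has a logconcave density, then this set is convex (Prékopa, 1971). If $\xi$ is discrete, then it is a union of orthants, whose vertices are the $p$-efficient points, $p=1-\varepsilon$. One then passes to the relaxation

$$\begin{aligned}&\min f(x)\\&\text{subject to}\\&x\in Q,\quad Tx\in\operatorname{conv}Z(\varepsilon).\end{aligned}\tag{2}$$

In the discrete case, the duality relationship and the cutting plane method in Prékopa (2007) concern (2) rather than (1). Our purpose is to determine how well the relaxation can represent the original problem.

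Two theorems in that paper bear on the question. The first, due to Prékopa, Vizvári, Badics (1998), realizes any finite antichain as a set of $p$-efficient points, for any $0<p<1$. Hence high reliability, by itself, does not bring $Z(\varepsilon)$ closer to convexity.

The second, Theorem 6 there, concerns $\xi=D\eta$ with $D\ge0$ and independent 0,1-valued factors $\eta_1,\dots,\eta_m$. It states that
$$P(\xi\le z)\ge\prod_{i=1}^rP(\xi_i\le z_i).\tag{3}$$
On $\operatorname{conv}Z(\varepsilon)$ every factor of the product is at least $1-\varepsilon$, so convexification multiplies the risk by at most $r$.

We want to replace $r$ by a constant $\gamma$, arbitrarily close to 1, at the price of a shift. If $\mathbf 1$ is the vector of ones, the requirement is
$$\operatorname{conv}Z(\varepsilon)+\Delta\mathbf 1\subset Z(\gamma\varepsilon).\tag{4}$$

**Definition 1.** A random vector in $R^r$ is *elementary* if its support is finite and any two points $u,u'$ of the support satisfy $0\le u-u'\le\mathbf 1$ or $0\le u'-u\le \mathbf 1$. The class $\mathcal S_r$ consists of the finite sums of independent elementary vectors and their limits in distribution.

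The class contains $D\eta$ whenever the entries of $D$ lie in $[0,1]$ and the $\eta_j$ are independent, each being $[0,1]$-valued, binomial, Poisson or normal, with arbitrary parameters. For entries in $[0,b]$, the shifts below are multiplied by $b$. Let
$$\kappa=\kappa(r,\varepsilon)=\sqrt{1+\frac{\ln r}{\ln(1/\varepsilon)}}.$$

**Theorem 1.** *Let $\gamma\ge1$, $N=\lceil6\gamma\rceil$, $r\ge16N^2$, $0<\varepsilon<1/2$ and $\gamma\varepsilon\le3/4$. There exist a 0,1 matrix $D$ with $r$ rows and independent, identically distributed 0,1-valued factors such that, for $\xi=D\eta$, relation (4) fails whenever $\Delta<\kappa/(12N)$.*

**Theorem 2.** *There is an absolute constant $C$ such that for every $\xi\in\mathcal S_r$, $0<\varepsilon<1/2$ and $0<\delta\le1$,*
$$\operatorname{conv}Z(\varepsilon)+C\delta^{-4}\kappa\,\mathbf 1\subset Z((1+\delta)\varepsilon).$$

For fixed $\gamma>1$, and in the range of Theorem 1, the smallest shift valid throughout $\mathcal S_r$ therefore has exact order $\kappa$. It falls from order $\sqrt{\ln r}$ at fixed reliability to a constant at $\varepsilon=1/r$. It remains bounded as $r\to\infty$ if and only if $\varepsilon\le r^{-c}$ for some fixed $c>0$.

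We do not settle whether the same order suffices for $\gamma=1$, or for matrices with entries of both signs. Our constant $C$ is large and is not intended for numerical use.

The closest earlier results are the following.

- Dentcheva, Prékopa, Ruszczyński (2000) show that convexification adds no integer points to $Z(\varepsilon)$ under a discrete concavity assumption. This covers independent binomial or Poisson components. Theorem 1 shows that it does not extend to $D\eta$.
- Henrion, Strugarek (2008) obtain convexity at high probability levels for independent components with suitably decreasing densities.
- Klartag, Lehec (2019) and Halikias, Klartag, Slomka (2021) prove discrete Prékopa–Leindler inequalities. These round each factor separately, so a direct application gives shifts of the order of the row sums of $D$.
- Chernozhukov, Chetverikov, Kato, Koike (2026) give sharp normal approximations over rectangles. Comparison with the normal law cannot give a shift that stays bounded as $\varepsilon\to0$, since the quantiles of a Poisson variable and of its normal approximation drift apart without bound.

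We know of no published bound for the shift in this model that decreases as reliability increases, or that is independent of both $r$ and $m$.

Section 2 contains the example. In Section 3 we estimate the error made by convexifying after one summand has been integrated out. Section 4 gives two inequalities for sums, and Section 5 combines them to prove Theorem 2. Consequences for problem (1) are drawn in Section 6. Throughout, $L=\ln(1/\varepsilon)$ and $a_+=\max(a,0)$.

## 2 An example that gives the lower bound

**Proof of Theorem 1.** Let $n=2\tau$ be the largest even integer with $N2^n\le r$. Then $2^{n+2}>r/N\ge4\sqrt r$, hence $n>0.72\ln r$.

Take $N$ blocks of $n$ factors each, and let $S_b$ be the sum of the factors in block $b$. Choose their common success probability $q$ so that $P(S_b>\tau)=\varepsilon$. For each block $b$ and each subset $I$ of it, introduce the row
$$\xi_{b,I}=\sum_{j\in I}\eta_j.$$
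The remaining rows, and the corresponding coordinates of the points below, are zero. For $k=1,\dots,N$ define
$$z^k_{b,I}=\begin{cases}\tau,&b=k,\\ |I|,&b\ne k.\end{cases}$$
Then $P(\xi\le z^k)=P(S_k\le\tau)=1-\varepsilon$. The average $\bar z$ of these points thus belongs to $\operatorname{conv}Z(\varepsilon)$. If $I$ is the set of factors in block $b$ that equal 1, then
$$\xi_{b,I}-\bar z_{b,I}=(S_b-\tau)/N.\tag{5}$$

Put $u=\lfloor\sqrt{n/L}/10\rfloor$. We show that
$$P(S_b>\tau+u)\ge\varepsilon/3.\tag{6}$$
This is clear for $u=0$, so let $u\ge1$. If $q<1/2$, Hoeffding's inequality gives $\varepsilon\le\exp(-2n(1/2-q)^2)$. In any case, therefore, $q\ge1/2-a$ with $a=\sqrt{L/(2n)}$. For $\tau<s<\tau+2u$ we have
$$\frac{P(S_b=s+1)}{P(S_b=s)}=\frac{n-s}{s+1}\cdot\frac q{1-q}\ge\Bigl(1-\frac{8u}n\Bigr)(1-4a).$$
Consequently, for $\tau<s\le\tau+u$,
$$\frac{P(S_b=s+u)}{P(S_b=s)}\ge1-\frac{8u^2}n-4au\ge1-\frac{0.08}{\ln2}-\frac{0.4}{\sqrt2}>\frac12 .$$
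Summation gives $P(S_b>\tau+u)\ge\frac12P(\tau<S_b\le\tau+u)$, and (6) follows.

Let $\Delta<(u+1)/N$. By (5), (6) and the independence of the blocks,
$$1-P(\xi\le\bar z+\Delta\mathbf 1)\ge1-(1-\varepsilon/3)^N\ge1-e^{-2\gamma\varepsilon}>\gamma\varepsilon,$$
where the last inequality uses $\gamma\varepsilon\le3/4$. Finally,
$$\kappa^2\le1+\frac n{0.72L}\le\Bigl(1+\frac{100}{0.72}\Bigr)(u+1)^2\le144(u+1)^2,$$
so $\kappa/(12N)\le(u+1)/N$. □

## 3 The case of a single summand

Fix $0<\alpha\le1/10$.

**Definition 2.** The class $\mathcal H$ consists of the convex, nondecreasing functions $h:R^r\to[0,\infty)$ for which both $h$ and $\sqrt h$ are $\alpha$-Lipschitz in the maximum norm.

For $h\in\mathcal H$ we select a subgradient $g(x)$ at each point. Monotonicity, and the Lipschitz conditions in the direction $\mathbf 1$, give
$$g\ge0,\qquad \|g\|_1\le\alpha,\qquad e^{-h}\|g\|_1^2\le4\alpha^2he^{-h}\le4\alpha^2(1-e^{-h}).\tag{7}$$

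Let $\zeta$ be elementary, with distribution $\mu$. Write $\mathrm{KL}(\nu|\mu)=\sum_u\nu(u)\ln(\nu(u)/\mu(u))$ and define
$$\tilde h(x)=-\ln Ee^{-h(x+\zeta)}=\min_\nu\Bigl\{\mathrm{KL}(\nu|\mu)+\sum_u\nu(u)h(x+u)\Bigr\}.\tag{8}$$
The second equality is the Gibbs variational formula. The minimum is over distributions on the support of $\mu$, and it is attained at $\nu(u)=\mu(u)e^{\tilde h(x)-h(x+u)}$.

The function $\tilde h$ need not be convex. Its convex envelope is
$$\hat h(x)=\inf\sum_k\lambda_k\tilde h(x_k),\tag{9}$$
the infimum being taken over finite convex combinations $x=\sum_k\lambda_kx_k$.

We have $\hat h\in\mathcal H$. Indeed, by (8) and (9), $\hat h$ is an infimum of functions each of which is a nonnegative constant plus an average of translates of $h$. Such functions are nondecreasing and satisfy both Lipschitz conditions, the second by Minkowski's inequality. These properties pass to the infimum.

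We also use the function $\varphi(t)=1-(1+t)e^{-t}$. On $[0,\infty)$ it is increasing and satisfies $0\le\varphi(t)\le1-e^{-t}$.

**Lemma 1.** *Fix $x$, let $\zeta'$ be an independent copy of $\zeta$, and put*
$$H=h(x+\zeta),\qquad U=H-h(x+\zeta'),\qquad R=\bigl(g(x+\zeta)-g(x+\zeta')\bigr)^T(\zeta-\zeta').$$
*Then*
$$EH-\hat h(x)\ge\tfrac15EU^2,\tag{10}$$
$$E\varphi(H)-\varphi(\hat h(x))\ge\tfrac15E(e^{-H}U^2),\tag{11}$$
$$0\le e^{-\hat h(x)}-Ee^{-H}\le E(e^{-H}R^2).\tag{12}$$

The proof of (12) pays for a coupling with relative entropy. This idea is due to Marton (1996). See Gozlan, Roberto, Samson, Tetali (2014) for its use in discrete Prékopa–Leindler inequalities.

**Proof.** Let $W=\tilde h(x)-H$. Then $Ee^W=1$, $|W|\le\alpha$ and $EW^2\ge\operatorname{Var}H=\frac12EU^2$. Therefore
$$EH-\tilde h(x)=E(e^W-1-W)\ge\tfrac14e^{-\alpha}EU^2,$$
$$E\varphi(H)-\varphi(\tilde h(x))=e^{-\tilde h(x)}E(We^W-e^W+1)\ge\tfrac14e^{-2\alpha}E(e^{-H}U^2).$$
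Since $0\le\hat h\le\tilde h$ and $e^{-2\alpha}\ge4/5$, we obtain (10), (11) and the first inequality in (12).

Now let $x=\sum_k\lambda_kx_k$ be a convex combination, and let $\nu_k$ attain the minimum in (8) at $x_k$. Put $\nu=\sum_k\lambda_k\nu_k$ and $v_k=\nu_k/\nu$. The ratios $\nu_k/\mu$ and $\nu/\mu$ lie in $[e^{-\alpha},e^\alpha]$, so $0.8\le v_k\le1.25$.

Define transition probabilities
$$P_k(u,u')=\nu(u')\bigl(v_k(u')-v_k(u)\bigr)_+,\qquad u'\ne u,$$
leaving the remaining mass at $u$. The net flow into $u'$, starting from $\nu$, is $\nu(u')(v_k(u')-1)$. Hence $P_k$ carries $\nu$ into $\nu_k$. Since $\sum_k\lambda_kv_k=1$, the function
$$c(u,u')=\sum_k\lambda_k\bigl(v_k(u')-v_k(u)\bigr)_+=\frac12\sum_k\lambda_k|v_k(u')-v_k(u)|$$
is symmetric.

Let $E_\nu$ denote expectation when $\zeta,\zeta'$ are independent with distribution $\nu$. Average the inequalities
$$h(x_k+u')\ge h(x+u)+g(x+u)^T(x_k-x+u'-u)$$
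with weights $\lambda_k\nu(u)P_k(u,u')$. The terms containing $x_k-x$ cancel, and the symmetry of $c$ gives
$$\sum_k\lambda_k\sum_{u'}\nu_k(u')h(x_k+u')\ge E_\nu H-\tfrac12E_\nu(cR).\tag{13}$$

For $0<v\le2$ we have $v\ln v-v+1\ge(v-1)^2/4$. Also $E_\nu c^2\le\frac12\sum_k\lambda_k\operatorname{Var}_\nu v_k$. It follows that
$$\sum_k\lambda_k\mathrm{KL}(\nu_k|\mu)=\mathrm{KL}(\nu|\mu)+\sum_k\lambda_k\mathrm{KL}(\nu_k|\nu)\ge\mathrm{KL}(\nu|\mu)+\tfrac12E_\nu c^2.\tag{14}$$
Add (13) and (14), and use (8) and $c^2-cR\ge-R^2/4$. The result is
$$\sum_k\lambda_k\tilde h(x_k)\ge\tilde h(x)-\tfrac18E_\nu R^2\ge\tilde h(x)-\tfrac14ER^2 .$$

As $|R|\le2\alpha$, we conclude that $\tilde h(x)-\hat h(x)\le\frac14ER^2\le\alpha^2$. In particular, $e^{-\hat h(x)}\le2e^{-H}$ for every value of $\zeta$. Thus
$$e^{-\hat h(x)}-e^{-\tilde h(x)}\le e^{-\hat h(x)}\bigl(\tilde h(x)-\hat h(x)\bigr)\le E(e^{-H}R^2).\qquad\square$$

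## 4 Two inequalities for sums of independent summands

In this section $0<\alpha\le\theta\le1/200$, $0<\varepsilon<1/2$ and $h\in\mathcal H$. Let $Y$ be a constant vector plus a finite sum of independent elementary vectors $\zeta_j$. Take independent copies $\zeta_j'$ and introduce the notation
$$w_j=\zeta_j-\zeta_j',\qquad Y^j=Y-w_j,\qquad H=h(Y),\qquad G=e^{-H},\qquad\rho=E(1-G),$$
$$U_j=H-h(Y^j),\qquad R_j=\bigl(g(Y)-g(Y^j)\bigr)^Tw_j.$$

### 4.1 The total error of convexification

The next lemma is the only place where the number of rows and the ordering of the supports are used.

**Lemma 2.** *With $K=\ln(r^2/\varepsilon)$ we have*
$$\sum_jE(GR_j^2)\le16\theta\sum_jE(GU_j^2)+\frac{8\alpha^2}{\theta}(K\rho+\varepsilon).$$

**Proof.** Put $s_j=g(Y)^Tw_j$ and $s_j'=g(Y^j)^Tw_j$. Then $R_j=s_j-s_j'$, and convexity gives $s_j'\le U_j\le s_j$.

Each nonzero $w_j$ is either nonnegative or nonpositive. Let $\sigma_j$ be $1$ or $-1$ accordingly, and let $\sigma_j=0$ if $w_j=0$. Since $g\ge0$, we have $\sigma_js_j\ge0$ and $\sigma_js_j'\ge0$. Hence
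$$R_j^2\le\sigma_j\bigl(s_j^2-(s_j')^2\bigr).$$

The interchange of $\zeta_j$ and $\zeta_j'$ preserves the joint distribution. It takes $\sigma_j$ into $-\sigma_j$, $s_j'$ into $-s_j$, and $G$ into $G^j=e^{-h(Y^j)}$. As $|G^j-G|\le2\alpha G\le2\theta G$, we obtain
$$E(GR_j^2)\le E\bigl((G+G^j)\sigma_js_j^2\bigr)\le2E\bigl(G(\sigma_j-\theta)s_j^2\bigr)+4\theta E(Gs_j^2).\tag{15}$$

The same nonnegative vector $g(Y)$ occurs in all the $s_j$. Expanding the squares, we find
$$\sum_j(\sigma_j-\theta)s_j^2\le\|g(Y)\|_1^2\,V,\qquad V=\max_{1\le i,k\le r}\Bigl(\sum_j(\sigma_j-\theta)w_{ji}w_{jk}\Bigr)_+ .$$

For fixed $i,k$, the product $a_j=w_{ji}w_{jk}$ lies in $[0,1]$ and is unchanged by the interchange. Therefore
$$Ee^{2\theta(\sigma_j-\theta)a_j}=E\bigl(\cosh(2\theta a_j)e^{-2\theta^2a_j}\bigr)\le1.$$
Independence, Markov's inequality and summation over the pairs $i,k$ yield $P(V>t)\le r^2e^{-2\theta t}$ for $t\ge0$. Thus $E(V-K/(2\theta))_+\le\varepsilon/(2\theta)$. By (7),
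$$E\bigl(G\|g(Y)\|_1^2V\bigr)\le4\alpha^2E\bigl((1-G)V\bigr)\le\frac{2\alpha^2}\theta(K\rho+\varepsilon).$$

Sum (15) over $j$ and use $s_j^2\le2U_j^2+2R_j^2$. This gives
$$(1-8\theta)\sum_jE(GR_j^2)\le8\theta\sum_jE(GU_j^2)+\frac{4\alpha^2}\theta(K\rho+\varepsilon).$$
Since $1-8\theta\ge1/2$, the lemma follows. □

### 4.2 Functions that are rarely large

For a function $F$ on a finite product probability space, let $\operatorname{Var}_jF$ be its variance in coordinate $j$ with the others fixed. Put $\Gamma(F)=\sum_j\operatorname{Var}_jF$.

The following lemma is a variant of the isoperimetric inequalities of Talagrand (1993), Bobkov (1997) and Bobkov, Götze (1999). For completeness we prove the form we need, by Bobkov's method.

**Lemma 3.** *If $F\ge0$, $0<\beta\le1$ and $P(F>0)\le\beta$, then*
$$E\sqrt{\Gamma(F)}\ge\bigl(\sqrt{2+\ln(1/\beta)}-\sqrt2\bigr)EF.$$

**Proof.** Let $I(x)=x\sqrt{2-\ln x}$ on $(0,1]$ and $I(0)=0$. Continue $I$ beyond 1 by its tangent. On $(0,1)$,
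$$-I''(x)=\frac1{2x(2-\ln x)^{1/2}}+\frac1{4x(2-\ln x)^{3/2}}.$$
Thus $-I''$ is nonnegative and nonincreasing on the positive half line. Direct calculation also gives $I(a)(I(a)-aI'(a))\le a^2/2$ for all $a>0$.

By Taylor's formula with integral remainder, the quotient
$$\frac{I(a)+I'(a)(x-a)-I(x)}{(x-a)^2}$$
is nonincreasing in $x$. It is therefore at most its value at $x=0$, which is at most $1/(2I(a))$. For a nonnegative random variable $X$ with mean $a>0$, we get $I(a)-EI(X)\le\operatorname{Var}X/(2I(a))$. This implies
$$I(EX)^2\le(EI(X))^2+\operatorname{Var}X,\tag{16}$$
which is trivial if $EX=0$.

We prove, by induction on the number $n$ of coordinates, that
$$I(EF)\le E\sqrt{I(F)^2+\Gamma(F)}.\tag{17}$$
There is nothing to prove for $n=0$. Let $E_n$ denote averaging in the last coordinate. By (16) and the convexity of the standard deviation,
$$I(E_nF)^2+\Gamma(E_nF)\le(E_nI(F))^2+\sum_{j=1}^n\Bigl(E_n\sqrt{\operatorname{Var}_jF}\Bigr)^2.$$
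By Minkowski's inequality, the square root of the right hand side is at most $E_n\sqrt{I(F)^2+\Gamma(F)}$. The inductive hypothesis, applied to $E_nF$, now gives (17).

The assertion of the lemma is homogeneous in $F$, so we may assume $EF=\beta$. On $\{F>0\}$ use the bound $I(F)\le I(1)+I'(1)(F-1)$. Since $I(1)\ge I'(1)$, it gives $EI(F)\le\beta I(1)$. Then (17) yields $E\sqrt{\Gamma(F)}\ge I(\beta)-\beta\sqrt2$. □

**Lemma 4.** *Let $\ell=-\ln(1-\varepsilon)+2\theta\varepsilon$. If $\rho\le\varepsilon$, then*
$$\sum_jEU_j^2\ge\frac{\theta^3L}{16\varepsilon}(EH-\ell)_+^2.$$

**Proof.** The left hand side equals $2E\Gamma(H)$. We may assume $EH>\ell$.

First let $\varepsilon\le\theta^2/4$, and put $\beta=2\varepsilon/\theta\le\sqrt\varepsilon$. Markov's inequality, applied to $1-e^{-H}$, gives $P(H>\theta)\le\beta$.

Let $F=(H-2\theta)_+$. A change of one summand changes $H$ by at most $\alpha\le\theta$. Hence $\Gamma(F)=0$ wherever $H\le\theta$, while $\Gamma(F)\le\Gamma(H)$ everywhere. In the present case $L\ge10$, so $(\sqrt{2+L/2}-\sqrt2)^2\ge L/8$. Lemma 3 and the Cauchy–Schwarz inequality give
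$$\frac L8(EF)^2\le\beta\,E\Gamma(H).$$
Since $\min(H,2\theta)\le(1+2\theta)(1-e^{-H})$, we have $EF\ge EH-\ell$. Consequently $E\Gamma(H)\ge\theta L(EH-\ell)^2/(16\varepsilon)$, which is more than required.

Now let $\varepsilon>\theta^2/4$. Then $L/\varepsilon\le8/\theta^3$. Put $a=EH$ and $b=a+\ln(1-\varepsilon)$, so that $0<b<a$. By convexity,
$$e^{-H}\le e^{-a}+(a-H)_+\frac{1-e^{-a}}a\le e^{-a}+|a-H|\frac{1-e^{-b}}b.$$
Take expectations and use $Ee^{-H}-e^{-a}\ge(1-\varepsilon)(1-e^{-b})$. We obtain $E|H-a|\ge(1-\varepsilon)b\ge b/2$.

The Efron–Stein inequality states that $\operatorname{Var}H\le E\Gamma(H)$ (see Steele, 1986). Hence $2E\Gamma(H)\ge b^2/2\ge(EH-\ell)^2/2$. This suffices, because $\theta^3L/(16\varepsilon)\le1/2$. □

## 5 Proof of the upper bound

We integrate out the summands in random order, convexifying after each one, and stop early. For fixed $\delta$ and small $\varepsilon$, only a fraction of order $1/L$ of them is processed. By Lemma 4 this is enough to allow the use of Jensen's inequality. By Lemma 2 the accumulated relative error is governed by $\alpha^2(\ln r+L)/L=\alpha^2\kappa^2$.

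**Proof of Theorem 2.** Until Step 5 we assume that $\xi=\zeta_1+\dots+\zeta_m$, with independent elementary summands. Let $\bar z=\sum_k\lambda_kz^k$ be a convex combination of points of $Z(\varepsilon)$.

*Step 1. The construction.* Put
$$\theta=\frac\delta{200},\qquad\alpha=\frac{\theta^3}{22\kappa},\qquad t_0=\frac{80}{\theta^4L}.$$
By appending zero summands we can make $m$ arbitrarily large. We can then choose $n<m$ so that
$$t_0\le t:=\sum_{l=0}^{n-1}\frac1{m-l}\le2t_0.$$
Since $K+1\le3L\kappa^2$, we have
$$\alpha^2t(K+1)\le\theta^2.\tag{18}$$

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. The function $h_0(x)=\psi(\alpha\max_ix_i)$ belongs to $\mathcal H$.

Let $\pi$ be a uniformly distributed permutation of $1,\dots,m$, independent of the summands. Obtain $h_{l+1}\in\mathcal H$ from $h_l$ by (8) and (9), using the distribution of the summand with index $\pi_{l+1}$. Thus $h_l$ depends only on $\pi_1,\dots,\pi_l$. Define
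$$J_l=\{1,\dots,m\}\setminus\{\pi_1,\dots,\pi_l\},\qquad H_l(z)=h_l\Bigl(\sum_{j\in J_l}\zeta_j-z\Bigr).$$

Given $\pi_1,\dots,\pi_l$, the next index is uniformly distributed on $J_l$. When it equals $j$, Lemma 1 applies with $h=h_l$, $\zeta=\zeta_j$ and $x=\sum_{i\in J_l\setminus\{j\}}\zeta_i-z$, and then $\hat h(x)=H_{l+1}(z)$. In particular, the first inequality in (12) shows that
$$E\bigl(1-e^{-H_l(z)}\mid\pi_1,\dots,\pi_l\bigr)\le E\bigl(1-e^{-H_0(z)}\bigr)\le1-P(\xi\le z).\tag{19}$$

*Step 2. The points $z^k$.* Fix $k$ and let $b_l=EH_l(z^k)-\ell$. By (19), Lemma 4 is applicable conditionally on $\pi_1,\dots,\pi_l$. Average (10) over the next index, apply that lemma, and then use Jensen's inequality to remove the conditioning. We get
$$b_l-b_{l+1}\ge\frac{\theta^3L}{80\varepsilon}\cdot\frac{(b_l)_+^2}{m-l}.$$

We integrate this inequality in the manner of Nash (1958). If $b_n>0$, then all preceding $b_l$ are positive and
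$$\frac1{b_{l+1}}-\frac1{b_l}\ge\frac{\theta^3L}{80\varepsilon(m-l)}.$$
Summation gives $b_n\le80\varepsilon/(\theta^3Lt)\le\theta\varepsilon$, however large $b_0$ may be. In every case, therefore,
$$EH_n(z^k)\le-\ln(1-\varepsilon)+3\theta\varepsilon.\tag{20}$$

*Step 3. The point $\bar z$.* Write
$$\rho_l=E\bigl(1-e^{-H_l(\bar z)}\bigr),\qquad\Phi_l=E\varphi(H_l(\bar z)).$$
Since $h_n$ is convex, (20) holds at $\bar z$ as well. Jensen's inequality gives
$$\rho_n\le1-(1-\varepsilon)e^{-3\theta\varepsilon}\le(1+3\theta)\varepsilon.\tag{21}$$

Next, average (11) and (12) over the index $\pi_{l+1}$. In the notation of Section 4, with $H=H_l(\bar z)$,
$$\Phi_l-\Phi_{l+1}\ge\frac1{5(m-l)}E\sum_{j\in J_l}GU_j^2,\qquad\rho_l-\rho_{l+1}\le\frac1{m-l}E\sum_{j\in J_l}GR_j^2.$$
Lemma 2, applied conditionally, and (19) yield
$$\rho_l-\rho_{l+1}\le80\theta(\Phi_l-\Phi_{l+1})+\frac{8\alpha^2(K\rho_0+\varepsilon)}{\theta(m-l)}.$$

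Suppose that $\rho_0\ge\varepsilon$. Sum over $l<n$ and use $\Phi_n\ge0$, $\Phi_0\le\rho_0$ and (18). The result is $\rho_0-\rho_n\le88\theta\rho_0$. Together with (21), it gives
$$\rho_0\le\frac{1+3\theta}{1-88\theta}\,\varepsilon.\tag{22}$$
This inequality is also true if $\rho_0<\varepsilon$.

*Step 4. The shift.* Put $\Delta=1/(\alpha\theta)=22\theta^{-4}\kappa$. If $\xi\le\bar z+\Delta\mathbf 1$ fails, then $H_0(\bar z)\ge1/\theta-1/2$, hence $1-e^{-H_0(\bar z)}\ge1-\theta$. By (22),
$$1-P(\xi\le\bar z+\Delta\mathbf 1)\le\frac{(1+3\theta)\varepsilon}{(1-88\theta)(1-\theta)}\le\frac\varepsilon{1-92\theta}\le(1+\delta)\varepsilon.$$
This proves the theorem for finite sums, with $C=22\cdot200^4$.

*Step 5. Limits.* Let finite sums $\xi^{(i)}$ converge in distribution to $\xi$, and let $0<a<1/2-\varepsilon$. For large $i$ we have $P(\xi^{(i)}\le z^k+a\mathbf 1)\ge1-\varepsilon-a$ for each of the finitely many $k$. By the case already proved,
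$$P\Bigl(\xi^{(i)}\le\bar z+\bigl(a+C\delta^{-4}\kappa(r,\varepsilon+a)\bigr)\mathbf 1\Bigr)\ge1-(1+\delta)(\varepsilon+a).$$
The orthant in this formula is closed, so the inequality passes to $\xi$. Let $a\downarrow0$ and use the right continuity of the distribution function. □

## 6 Applications

Problem (2) always provides a lower bound for the optimum value of (1). Theorem 2 shows that a problem of the same form provides feasible solutions and an upper bound. Let $v(\varepsilon)$ be the optimum value of (1), and put
$$v_c(\varepsilon,\Delta)=\inf\{f(x)\mid x\in Q,\ Tx-\Delta\mathbf 1\in\operatorname{conv}Z(\varepsilon)\},$$
with the value $+\infty$ for an infeasible problem.

**Corollary 1.** *Let $\xi\in\mathcal S_r$, $0<\varepsilon<1/2$, $0<\delta\le1$ and $\Delta=C\delta^{-4}\kappa(r,\varepsilon)$. Then*
$$v_c(\varepsilon,0)\le v(\varepsilon)\le v_c\bigl(\varepsilon/(1+\delta),\Delta\bigr),$$
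*and every feasible solution of the last problem is feasible in (1).*

**Proof.** Apply Theorem 2 at the level $\varepsilon/(1+\delta)$, noting that $\kappa$ is nondecreasing in $\varepsilon$. □

If $\xi$ has finite support, both outer problems are linear programs of the type treated in Prékopa (2007). The multiobjective dual and the cutting plane method of that paper therefore apply to them. If $\varepsilon\le1/r$, the shift can be chosen to depend on $\delta$ alone.

No other convex approximation improves the order of the shift. A convex set that contains $Z(\varepsilon)+\Delta\mathbf 1$ and is contained in $Z(\gamma\varepsilon)$ exists only if (4) holds. Under the assumptions of Theorem 1, the example of Section 2 then forces $\Delta\ge\kappa/(12N)$.

Finally, the product approximation based on (3) admits no bound independent of the number of factors. Let all $r$ components of $\xi$ equal the same binomial variable $S$, with parameters $m$ and $1/2$, and let $s$ be its $(1-\varepsilon)$-quantile. Then $s\mathbf 1\in Z(\varepsilon)$. The point $(s+\Delta)\mathbf 1$ satisfies the product constraint at level $1-\gamma\varepsilon$ only if
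$$P(S\le s+\Delta)^r\ge1-\gamma\varepsilon.$$
For fixed $r,\varepsilon,\gamma$ with $(1-\varepsilon)^r<1-\gamma\varepsilon$, the central limit theorem shows that $\Delta$ must grow at least in proportion to $\sqrt m$.
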